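# Which equilibria can be learned under uncertainty? Thresholds for regularized learning with a vanishing learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant learning rate, the stochastic "follow-the-regularized-leader" (FTRL) dynamics can converge only to pure Nash equilibria. We study what becomes of this principle when the noise stays nondegenerate and the common learning rate $\eta(t)$ vanishes, with $1/\eta$ concave and sublinear.

First, we find an exact threshold, located at $1/\sqrt{t\log\log t}$. For rates that decay faster, play converges almost surely to equilibrium in every two-player zero-sum game. For the remaining rates, in every finite game, play almost surely does not converge to a fully mixed profile.

Second, we consider exponential weights with constant noise covariance and $\eta(t)=t^{-p}$, where $0<p<1$ and $p\neq2/3$. In almost every finite game, we identify the profiles to which play converges at a polynomial rate with positive probability. They are the pure equilibria, together with the equilibria at which exactly two players mix and the linearized dynamics have imaginary spectrum. The latter require $p>1/2$ if these players use two actions each, and $p>2/3$ if they use more.

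Finally, we disprove a conjecture of Cauvin, Legacci and Mertikopoulos on harmonic games. A single five-player game refutes it for all the learning rates considered.

## 1. Introduction

Many games have no pure equilibrium, so a theory of learning must explain how players come to randomize. For FTRL, the available results are discouraging. Only strict equilibria are asymptotically stable, both without noise [5] and under stochastic feedback [6]. Cauvin, Legacci and Mertikopoulos [3] showed that persistent noise rules out mixed limits altogether.

In these results, the players respond directly to their accumulated scores. A player who faces persistent noise, however, typically multiplies the whole score by a learning rate $\eta(t)\to0$, since this guarantees no regret [2]. This case is left open in [3], with the conjecture that play in harmonic games then settles at a constant Bregman distance from the game's center. It raises a broader question:

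> *Which equilibria can regularized learning reach when the noise persists and the learning rate vanishes?*

**Contributions and related work.** Throughout, the noise is nondegenerate and $1/\eta$ is concave, unbounded and sublinear. Theorem 1 covers state-dependent noise and steep, bounded regularizers. With $W$ a Brownian motion, it says:

> *If $\eta(t)W(t)\to0$, play converges to equilibrium in every two-player zero-sum game. Otherwise, there is no game in which it converges to a fully mixed profile.*

This is almost sure convergence of the actual strategies, without averaging or optimism.

Theorem 2 treats almost every finite game, for exponential weights, constant noise covariance and $\eta(t)=t^{-p}$. Call an equilibrium *elliptic* if exactly two players mix and the dynamics on its support have imaginary spectrum there. Such equilibria occur in open sets of general-sum games. For convergence at a polynomial rate with positive probability, and $p\ne2/3$:

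> *The possible limits are the pure equilibria, the $2\times2$ elliptic equilibria if $p>1/2$, and the larger elliptic equilibria if $p>2/3$.*

The second threshold has no counterpart in zero-sum games. It comes from an exchange of energy between oscillating modes, which the noise keeps exciting. Theorem 3 then shows that the conjecture of [3] is false in general, and gives cases in which it holds.

The closest negative result is due to Muthukumar, Phade and Sahai [16]. They rule out almost sure convergence for a class of algorithms with optimal regret and sampled actions in $2\times2$ competitive games. On the positive side, Bravo and Mertikopoulos [2] prove convergence of time averages in zero-sum games, and we use their energy function. The damping behind the positive half of Theorem 1 is a form of Tikhonov regularization [4]. Last-iterate convergence in harmonic games is known for extrapolated methods with exact feedback [12, 13], while constant rates under noise lead away from equilibrium [3, 15].

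The role of imaginary spectrum is familiar from best-response dynamics with fixed smoothing [10]. Hofbauer [9] studied normal forms of the noiseless replicator dynamics at such equilibria. We also borrow two ideas on diffusions with divergence-free drift: comparison by rearrangement [8] and Nash's entropy argument [17].

## 2. Preliminaries

### 2.1. Games and equilibria

A finite game has players $i\in\mathcal N$ with action sets $\mathcal A_i$, not all singletons, and strategy space $\mathcal X=\prod_i\Delta(\mathcal A_i)$. We write $v_{i\alpha}(x)$ for the payoff of action $\alpha\in\mathcal A_i$ against $x_{-i}$. A Nash equilibrium is *quasi-strict* if every unused action is strictly worse than the used ones.

Given weights $m_i>0$, put $\langle y,x\rangle_m=\sum_im_i\langle y_i,x_i\rangle$. For some choice of weights, a game is called:

- *monotone* if $\langle v(x)-v(x'),x-x'\rangle_m\le0$ for all $x,x'$;
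- *harmonic*, with fully mixed *center* $q$, if $\langle v(x),x-q\rangle_m=0$ for all $x$.

Two-player zero-sum games and two-player harmonic games are monotone.

### 2.2. Regularized learning

Player $i$ has a regularizer $h_i(x_i)=\sum_\alpha\theta_i(x_{i\alpha})$. The kernel $\theta_i$ is continuous on $[0,1]$ and smooth on $(0,1]$, with $\theta_i'(0^+)=-\infty$ and $\inf\theta_i''>0$. The choice map is
$$Q_i(u_i)=\arg\max_{x_i}\{\langle u_i,x_i\rangle-h_i(x_i)\}.$$
The kernel $z\log z$ gives *exponential weights*.

Only score differences matter, so we work in $\mathcal Z=\prod_i(\mathbb R^{\mathcal A_i}/\mathbb R\mathbf 1)\cong\mathbb R^d$. The map $Q$ is a Lipschitz diffeomorphism from $\mathcal Z$ onto the fully mixed profiles. The field $b=v\circ Q$ on $\mathcal Z$ is bounded and Lipschitz. Since $b_i$ does not depend on $u_i$, we have $\operatorname{div}b=0$.

We write $h=\sum_im_ih_i$, and define the Bregman energy
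$$H_q(x)=h(q)-h(x)-\langle\nabla h(x),q-x\rangle\ \ge\ c\,|x-q|^2 .$$
Here and below, $c$ and $C$ denote positive constants that may change from line to line.

## 3. Stochastic FTRL with a vanishing learning rate

Following [2, 3], we consider for $t\ge1$ the dynamics
$$dZ=v(X)\,dt+dM,\qquad dM=\sigma(X)\,dW,\qquad X(t)=Q(\eta(t)Z(t)),\tag{1}$$
started at an arbitrary point of $\mathcal Z$. Two assumptions are always in force.

**Assumption 1.** The matrix $\sigma$ is Lipschitz on $\mathcal X$, and $\sigma\sigma^\top$ is positive definite everywhere.

**Assumption 2.** The function $\beta=1/\eta$ is positive, $C^2$ and concave, with $\beta(t)\to\infty$ and $\beta(t)/t\to0$.

In particular, $\beta'$ decreases to $0$, and $\beta(2t)\le3\beta(t)$ for $t\ge2$. The scaled score $U=\eta Z$ satisfies
$$dU=\eta\,b(U)\,dt-\frac{\beta'}{\beta}\,U\,dt+\eta\,dM.\tag{2}$$
The first term preserves volume, the second contracts it, and the third spreads it. The second term is absent when the learning rate is constant. It is also absent when a step size multiplies the increments of the score.

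## 4. Analysis and results

### 4.1. An exact threshold

The decisive condition is
$$\sum_{n\ge1}\exp\Big(-\frac{\varepsilon}{2^n\,\eta(2^n)^2}\Big)<\infty\qquad\text{for every }\varepsilon>0.\tag{T}$$
It holds if $\eta(t)\sqrt{t\log\log t}\to0$, and it fails if this quantity stays bounded away from zero. For $\eta(t)=t^{-p}$, it means $p>1/2$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *Suppose that (T) holds. In every monotone game, $X(t)$ converges almost surely to the Nash equilibrium that minimizes $h$. In every harmonic game whose center is the uniform profile, it converges almost surely to the center.*
2. *Suppose that (T) fails. In every finite game, the probability that $X(t)$ converges to some fully mixed profile is zero.*

Applied to a game with zero payoffs, the theorem shows that (T) is equivalent to $\eta(t)W(t)\to0$ almost surely. Thus no payoff structure can make up for a learning rate that fails to suppress the noise by itself. The reason is that a divergence-free drift cannot hold the scores in a smaller volume than Brownian motion occupies.

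The proof also bounds regret by $O(1/\eta(t))$ under (T). So convergence is compatible with regret $O(\sqrt{t\log t})$, although fully mixed limits are impossible at the customary rate $1/\sqrt t$.

### 4.2. The limits of learning in almost every game

Every limit of (1) is a Nash equilibrium. Indeed, an action that is suboptimal at the limit falls behind by order $t\eta(t)\to\infty$ in scaled score.

Let $x^*$ be an equilibrium, and restrict the game to its support. Let $J$ be the Jacobian of the restricted field $b$ at the score $u^*$ that corresponds to $x^*$. For exponential weights, $J$ is similar to the Jacobian of the replicator dynamics on the face of $x^*$. The equilibrium is *regular* if it is quasi-strict and $J$ is invertible. Almost every game has finitely many equilibria, all regular [7].

**Definition 1.** A regular equilibrium is *elliptic* if exactly two players mix and all eigenvalues of $J$ are imaginary. Invertibility of $J$ forces these players to use the same number $k\ge2$ of actions, which we call the *size* of the equilibrium.

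**Definition 2.** A profile $x^*$ is *learnable* if, for some $\gamma>0$, we have $t^\gamma|X(t)-x^*|\to0$ with positive probability.

**Theorem 2.** *Fix the players and their action sets. For Lebesgue-almost every choice of payoffs, the following holds. Run (1) with exponential weights, any constant nondegenerate $\sigma$, any initial score, and $\eta(t)=t^{-p}$ with $0<p<1$. Let $x^*$ be a Nash equilibrium.*

1. *If $x^*$ is pure, it is learnable.*
2. *If $x^*$ is neither pure nor elliptic, then $\mathbb P(X(t)\to x^*)=0$.*
3. *If $x^*$ is elliptic of size $2$, it is learnable for $p>1/2$, and $\mathbb P(X(t)\to x^*)=0$ for $p\le1/2$.*
4. *If $x^*$ is elliptic of size $k\ge3$, it is learnable for $p>2/3$ and not learnable for $p<2/3$. In the latter case, if $k=3$ or $p\le1/2$, then also $\mathbb P(X(t)\to x^*)=0$.*

When two players mix, $J=\left(\begin{smallmatrix}0&P\\R&0\end{smallmatrix}\right)$, and ellipticity means that $PR$ has negative real eigenvalues. Simple real eigenvalues persist under perturbation. Hence, for every $k$, there is a nonempty open set of $k\times k$ games with a fully mixed elliptic equilibrium.

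The exponent $2/3$ has a simple explanation. Near an elliptic equilibrium, the dynamics consist of $k-1$ oscillators. The noise keeps their energy at order $t^{1-2p}$ or more, and the damping in (2) acts at rate $1/t$. With at least two oscillators, cubic terms change the energies at a relative rate of order $\eta(t)t^{1-2p}=t^{1-3p}$. Damping dominates when $p>2/3$.

The main work lies in the converse. We compute the cubic interaction and prove that its matrix is generically invertible. This gives a combination of the logarithms of the energies that increases along the flow. The noise can offset this increase only by producing entropy, and the entropy produced by time $T$ is $O(\log T)$. The proofs are in Appendices C and D.

## 5. Consequences for harmonic games

In a harmonic game with center $q$, the energy $H_q$ is conserved by the noiseless dynamics with constant learning rate [13]. With noise, its mean diverges [3]. The conjecture in Section 6 of [3] is that a vanishing learning rate makes $H_q(X(t))$ converge to a constant.

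**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

1. *If (T) fails, then in every harmonic game $H_q(X(t))$ almost surely has no finite limit.*
2. *If (T) holds, then in every harmonic game $\limsup_tH_q(X(t))\le h(q)-\min h$ almost surely. If there are two players, or if $q$ is uniform, then $X(t)$ and $H_q(X(t))$ converge almost surely.*
3. *There is a harmonic game with five players and two actions each with the following property. Under exponential weights, for every $\sigma$ and every $\eta$ satisfying (T), the energy $H_q(X(t))$ fails to converge with positive probability.*

By parts 1 and 3, the conjecture fails in this game for every learning rate allowed by Assumption 2. In the construction, two players form a fast oscillator whose residual bias drives the other three around a stable cycle.

## 6. Concluding remarks

Whether uncertainty excludes mixed equilibria depends on the learning rate. Under the hypotheses of Theorem 2, they become learnable in two stages, at the exponents $1/2$ and $2/3$.

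Two cases remain undecided in that theorem. One is $p=2/3$ with $k\ge3$. The other is convergence slower than every power of $t$, when $k\ge4$ and $1/2<p<2/3$. We have also not extended Theorem 2 to other regularizers, state-dependent noise or discrete time.

## Appendix A. Tools from stochastic analysis

Call a continuous martingale $N$ *tame* if it starts at zero and $d[N]\le C\,dt$ for a deterministic $C$.

**Lemma A.1.** *Under (T), we have $t\eta(t)^2\to0$ and $\eta(t)\int_1^t\eta\to0$. For every $\delta>0$,*
$$\mathbb P\big(\sup\nolimits_{t\ge t_0}\eta(t)|N(t)|>\delta\big)\to0\qquad(t_0\to\infty),$$
*uniformly over tame martingales with a given $C$. In particular, $\eta N\to0$ almost surely.*

*Proof.* The terms of (T) tend to zero, so $\eta(t)=o(t^{-1/2})$. This gives the first two claims. The exponential martingale inequality gives
$$\mathbb P\big(\sup\nolimits_{t\le2^{n+1}}|N(t)|>\delta\beta(2^n)\big)\le2\exp\big(-\delta^2\beta(2^n)^2/(4C2^n)\big),$$
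which is summable by (T). ∎

The next lemma adapts the comparison of [8] to variable diffusion coefficients.

**Lemma A.2.** *Let $Y$ be a diffusion in $\mathbb R^d$ with drift $f(t,y)$ and covariance $a(t,y)\succeq2\lambda I$, where $\lambda>0$. Assume that both are bounded, continuous and uniformly Lipschitz in $y$, that $\operatorname{div}f=0$, and that $a$ has Lipschitz constant $\kappa$. Let $E$ be an open set with volume at most that of a ball of radius $R$. Then, from any starting point,*
$$\mathbb P(Y(\tau)\notin E)\ge c\exp\big(-C(\kappa^2\tau+R^2/\tau)\big).$$
*If $a$ is constant, then $Y(\tau)$ has a density bounded by $C\tau^{-d/2}$. The constants depend only on $d$ and $\lambda$.*

*Proof.* Upper bounds on the probability of an open set pass to weak limits. We may therefore mollify $a$ and assume that it is smooth in $y$. Let $\tilde Y$ have generator
$$f\cdot\nabla+\tfrac12\operatorname{div}(a\nabla)=L+\tfrac\lambda2\Delta,\qquad L=f\cdot\nabla+\tfrac12\operatorname{div}((a-\lambda I)\nabla).$$
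Approximate $\tilde Y$ by alternating two steps: run the diffusion generated by $L$ for time $\delta$, then add an independent Gaussian with law $\gamma_\delta=N(0,\lambda\delta I)$. By Gronwall's inequality, this scheme converges as $\delta\to0$.

Write $\mu\prec\nu$ if $\sup_{|E|\le V}\mu(E)\le\sup_{|E|\le V}\nu(E)$ for all $V$. After the first pair of steps, the law is $\prec\gamma_\delta$.

A transition kernel $K$ of $L$ preserves Lebesgue measure. Thus $0\le K1_E\le1$ and $\int K1_E=|E|$, which gives $\mu K\prec\mu$ for every density $\mu$.

If $\mu\prec\gamma_s$, Riesz's rearrangement inequality [14, Theorem 3.7] gives
$$\int\mu\,(\gamma_\delta*1_E)\le\int\mu^\#(\gamma_\delta*1_{E^\#})\le\int\gamma_s\,(\gamma_\delta*1_{E^\#}),$$
where $\#$ denotes symmetric decreasing rearrangement. The last step holds because $\gamma_\delta*1_{E^\#}$ is a mixture of indicators of centered balls. Hence $\mu*\gamma_\delta\prec\gamma_{s+\delta}$.

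By induction and passage to the limit, $\mathbb P(\tilde Y(\tau)\in E)\le\gamma_\tau(E^\#)$. This proves the density bound, and also gives $\mathbb P(\tilde Y(\tau)\notin E)\ge ce^{-CR^2/\tau}$.

The drifts of $Y$ and $\tilde Y$ differ by at most $C\kappa$. Girsanov's theorem and Cauchy–Schwarz then give $\mathbb P(\tilde Y(\tau)\notin E)^2\le e^{C\kappa^2\tau}\,\mathbb P(Y(\tau)\notin E)$. ∎

**Lemma A.3.** *For exponential weights and constant $\sigma$, let $\rho_t$ be the density of $Z(t)$, and put $\mathcal I(t)=\int|\nabla\rho_t|^2/\rho_t$. Then $\int_2^T\mathcal I(t)\,dt\le C\log T$ for $T\ge2$.*

*Proof.* The drift and all its spatial derivatives are bounded, so $\rho_t$ is smooth with Gaussian tails. Integrate the forward equation by parts. The divergence-free drift contributes nothing, and
$$\frac d{dt}\Big(-\int\rho_t\log\rho_t\Big)=\frac12\int\frac{|\sigma^\top\nabla\rho_t|^2}{\rho_t}\ge c\,\mathcal I(t).$$
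At time $2$ the entropy is bounded below, by Lemma A.2. At time $T$ it is at most $d\log T+C$, since $\mathbb E|Z(T)|^2\le CT^2$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Convergence under (T)

Fix $q\in\mathcal X$ and let $F=H_q\circ Q$. Its gradient is $(m_i(Q_i(u_i)-q_i))_i$, its Hessian is bounded, and
$$\langle u,Q(u)-q\rangle_m=F(u)+h(Q(u))-h(q).$$
Itô's formula and (2) therefore give, for a tame martingale $N$,
$$\beta(t)H_q(X(t))=\int_1^t\langle v(X),X-q\rangle_m\,dr+\int_1^t(h(q)-h(X))\,d\beta+N(t)+O\Big(1+\int_1^t\eta\Big).\tag{B.1}$$
By Lemma A.1, the last two terms are $o(\beta(t))$ almost surely.

Put $\hat X(t)=\int_1^tX\,d\beta\,/(\beta(t)-\beta(1))$. If $\langle v(x),x-q\rangle_m\le0$ for all $x$, then (B.1) and Jensen's inequality give
$$H_q(X(t))\le h(q)-h(\hat X(t))+o(1).\tag{B.2}$$
The uniform profile minimizes $h$, so this proves the claim for harmonic games with uniform center.

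Now let the game be monotone. Apply (B.1) with an arbitrary $x$ in place of $q$. Since the left side is nonnegative,
$$S_x(t):=\int_1^t\langle v(X),x-X\rangle_m\,dr\le O(\beta(t))=o(t).$$
As $S_x$ is affine in $x$, this holds almost surely for all $x$ at once. The same computation for a single player gives the regret bound mentioned in Section 4.1.

For every $\varepsilon>0$ we thus have $S_x(r)\le\varepsilon(r-1)+C_\varepsilon$, with $C_\varepsilon$ random and finite. By concavity of $\beta$,
$$\int_1^t\beta'\,dS_x=\beta'(t)S_x(t)-\int_1^tS_x\beta''\,dr\le\varepsilon\beta(t)+C_\varepsilon\beta'(1).$$
Monotonicity gives $\langle v(x),x-X\rangle_m\le\langle v(X),x-X\rangle_m$. So every limit point $\hat x$ of $\hat X$ satisfies $\langle v(x),x-\hat x\rangle_m\le0$ for all $x$. Letting $x$ approach $\hat x$ along segments shows that $\hat x$ is an equilibrium.

Conversely, every equilibrium satisfies these inequalities, by monotonicity. The equilibria therefore form a compact convex set. Let $q$ minimize $h$ on this set. Then (B.2) applies and $\liminf h(\hat X(t))\ge h(q)$. Hence $H_q(X(t))\to0$, and $X(t)\to q$. ∎

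### B.2. Nonconvergence without (T)

**Proposition B.1.** *If (T) fails, there is $V_0>0$ with the following property. For every open $O\subset\mathcal Z$ of volume at most $V_0$, almost surely $U(t)\notin O$ at arbitrarily late times.*

*Proof.* Choose $\varepsilon$ for which the series in (T) diverges. Put $T=2^n$ and $\tau=\min\{T,\beta(T)^2\}$. Apply Lemma A.2 to $Z$ on $[T,T+\tau]$, with $E=\beta(T+\tau)O$.

Here $\kappa\le C\eta(T)$, so $\kappa^2\tau\le C$. Also $R^2/\tau\le CV_0^{2/d}(1+\beta(T)^2/T)$. For small $V_0$, it follows that
$$\mathbb P(U(T+\tau)\notin O\mid\mathcal F_T)\ge c\exp(-\varepsilon\beta(T)^2/T).$$
These bounds have infinite sum, and the conditional Borel–Cantelli lemma applies. ∎

Covering $\mathcal Z$ by countably many open balls of volume at most $V_0$ proves part 2 of Theorem 1. ∎

## Appendix C. Elliptic equilibria of generic games

In this appendix and the next, all players use exponential weights.

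### C.1. Coordinates and normal form

Let $x^*$ be an equilibrium at which exactly two players mix, each over $k=n+1$ actions. Restrict the game to its support. Identify the score space of player $i$ with $V_i=\{w:\langle x_i^*,w\rangle=0\}$, and let $\pi_i$ be the projection onto $V_i$ along the constants.

With products and exponentials taken coordinatewise, $Q_i(u_i^*+w)-x_i^*=x_i^*\psi_i(w)$, where
$$\psi_i(w)=e^w/\langle x_i^*,e^w\rangle-\mathbf 1=w+\tfrac12\pi_i(w^2)+O(|w|^3).$$
The flow of $b$ therefore reads $\dot w_1=P\psi_2(w_2)$, $\dot w_2=R\psi_1(w_1)$.

Suppose that $PR$ has distinct eigenvalues $-\omega_j^2$, with $\omega_j>0$. Choose an eigenbasis $e_j$ and put $f_j=-Re_j/\omega_j$. Writing $w_1=\sum y_je_j$ and $w_2=\sum z_jf_j$, we obtain
$$\dot y_j=\omega_j\Big(z_j+\sum_{l,r}\Lambda^j_{lr}z_lz_r+\cdots\Big),\qquad\dot z_j=-\omega_j\Big(y_j+\sum_{l,r}\Gamma^j_{lr}y_ly_r+\cdots\Big).\tag{C.1}$$
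The coefficients are defined by $\frac12\pi_1(e_le_r)=\sum_j\Gamma^j_{lr}e_j$ and $\frac12\pi_2(f_lf_r)=\sum_j\Lambda^j_{lr}f_j$. The omitted terms depend only on $z$ in the first equation, and only on $y$ in the second.

Suppose also that the $\omega_j$ are rationally independent. The Poincaré–Dulac theorem [1] removes all nonresonant monomials below any given order $K\ge4$. It gives local coordinates $\zeta_j=y_j+\mathrm iz_j+\cdots$ in which
$$\dot\zeta_j=\zeta_j\Big(-\mathrm i\omega_j+\sum_lC_{jl}|\zeta_l|^2+O(|\zeta|^4)\Big)+O(|\zeta|^K).\tag{C.2}$$
Put $A=2\operatorname{Re}(C_{jl})$ and $I_j=|\zeta_j|^2$. To leading order, $\dot I_j=I_j(AI)_j$.

**Lemma C.1.** *We have $A_{jl}=(1+\delta_{jl})^{-1}\sum_{r\ne j}\Omega_{jlr}D_{jlr}$, where*
$$D_{jlr}=\Gamma^j_{lr}\Lambda^r_{jl}-\Lambda^j_{lr}\Gamma^r_{jl},\qquad\Omega_{jlr}=\frac{2\omega_j\omega_l\omega_r(\omega_j^2+\omega_r^2-\omega_l^2)}{(\omega_r^2-(\omega_l+\omega_j)^2)(\omega_r^2-(\omega_l-\omega_j)^2)}.$$
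*In particular, $2A_{ll}+\sum_{j\ne l}A_{jl}=0$ for every $l$.*

*Proof.* The linear motion is $y_j=\sqrt{I_j}\cos\phi_j$, $z_j=-\sqrt{I_j}\sin\phi_j$, with $\dot\phi_j=\omega_j$. The quadratic part $(\tilde y,\tilde z)$ of the inverse coordinate change is the forced response to the quadratic terms of (C.1).

For the system $\dot y=\omega_r(z+F\cos\phi)$, $\dot z=-\omega_r(y+G\cos\phi)$ with $\dot\phi=\nu$, the sine components of the response are
$$\tilde y:\ -\chi_r(\nu)F\sin\phi,\qquad\tilde z:\ \chi_r(\nu)G\sin\phi,\qquad\text{where }\chi_r(\nu)=\frac{\omega_r\nu}{\omega_r^2-\nu^2}.$$
Let $[\,\cdot\,]$ denote the average over all angles. The cubic terms of (C.1) contribute nothing to the averaged $\dot I_j$, because their contribution is odd under $\phi\mapsto-\phi$. Hence
$$I_j(AI)_j=4\omega_j\sum_{l,r}\big(\Lambda^j_{lr}[y_jz_l\tilde z_r]-\Gamma^j_{lr}[z_jy_l\tilde y_r]\big).$$

For $l\ne j$, put $\phi_\pm=\phi_l\pm\phi_j$ and $s=\sqrt{I_jI_l}$. Then
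$$y_jz_l=-\tfrac s2(\sin\phi_++\sin\phi_-),\qquad z_jy_l=-\tfrac s2(\sin\phi_+-\sin\phi_-).$$
At these frequencies, mode $r$ is forced by $s\Gamma^r_{jl}(\cos\phi_++\cos\phi_-)$ in the role of $G\cos\phi$, and by $s\Lambda^r_{jl}(\cos\phi_--\cos\phi_+)$ in the role of $F\cos\phi$. Since $\Omega_{jlr}=\omega_j(\chi_r(\omega_l+\omega_j)+\chi_r(\omega_l-\omega_j))$, we get
$$[y_jz_l\tilde z_r]=-\frac{I_jI_l}{4\omega_j}\Omega_{jlr}\Gamma^r_{jl},\qquad[z_jy_l\tilde y_r]=-\frac{I_jI_l}{4\omega_j}\Omega_{jlr}\Lambda^r_{jl}.$$
For $l=j$, the forcing and both averages are halved. This proves the formula.

The last claim holds because $\Omega_{jlr}$ is symmetric in $(j,r)$, while $D_{jlr}$ is antisymmetric. ∎

**Lemma C.2.** *For $n\ge2$ and every $x^*$, the rational function $(\omega,e,f)\mapsto\det A$ is not identically zero.*

*Proof.* **Step 1: choice of bases.** We claim that $\Gamma^r_{jj}$ and $\Gamma^j_{jr}$ are nonzero for $j\ne r$ and generic $e$. Since $k\ge3$, some $w\in V_1$ takes at least three values. For such a vector, $\pi_1(w^2)\notin\mathbb Rw$.

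Taking $e_j=w$ and $e_r=\pi_1(w^2)$ gives $\Gamma^r_{jj}\ne0$. For the other coefficient, take $e_r=w$. A generic $e_j$ satisfies $e_j,\pi_1(e_jw)\notin\mathbb Rw$. Complete the basis so that the hyperplane spanned by $(e_l)_{l\ne j}$ contains neither of these two vectors. Then $\Gamma^j_{jr}\ne0$. This proves the claim, and the same argument applies to $\Lambda$.

Fix such bases, and replace each $f_j$ by $\lambda_jf_j$. Then
$$D_{jlr}=\lambda_l\Big(\Gamma^j_{lr}\Lambda^r_{jl}\frac{\lambda_j}{\lambda_r}-\Lambda^j_{lr}\Gamma^r_{jl}\frac{\lambda_r}{\lambda_j}\Big).$$
For fixed $l$, different pairs $\{j,r\}$ involve different monomials in $\lambda$. Moreover, $D_{llr}\not\equiv0$ for $r\ne l$.

**Step 2: choice of frequencies.** Let $\omega_j\to2^j$ through nonresonant values. The denominator of $\Omega_{jlr}$ vanishes only when one of the three frequencies is the sum of the other two. For $j\ne r$, this happens in the limit only when $\{j,r\}=\{l,l+1\}$. Also
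$$\Omega_{llr}=\frac{2\omega_l^2\omega_r}{\omega_r^2-4\omega_l^2}.$$
So, for $l<n$, column $l$ of $A$ divided by $\Omega_{l,l,l+1}$ tends to $D_{l,l,l+1}(\frac12\mathbf e_l-\mathbf e_{l+1})$, where $(\mathbf e_l)$ is the standard basis. For generic $\lambda$, these $n-1$ limits span the hyperplane orthogonal to $(2^{-j})_j$.

Column $n$ has a finite limit. Its product with $(2^{-j})_j$ is
$$\sum_{j<r}(c_j-c_r)\,\Omega_{jnr}D_{jnr},\qquad c_j=2^{-j}/(1+\delta_{jn}).$$
The term $(j,r)=(1,n)$ is a nonzero function of $\lambda$, and no other term contains its monomials. So the sum is nonzero for generic $\lambda$, and the limiting columns are linearly independent. ∎

### C.2. Genericity

**Proposition C.3.** *In almost every game, every equilibrium is regular, and each non-pure equilibrium satisfies one of the following:*

- *$J$ has an eigenvalue with positive real part;*
- *the equilibrium is elliptic, its frequencies are rationally independent, and $\det A\ne0$ if $k\ge3$.*

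*Proof.* Regularity is due to Harsanyi [7]. Fix a support. Consider the pairs (game, $x^*$) such that $x^*$ has this support and makes each player indifferent on it. These pairs form a vector bundle over the relative interior of the face, with the same dimension as the space of games. A measurable subset that is null in each fiber therefore projects to a null set of games.

So fix $x^*$. In its fiber, the off-diagonal blocks of $J$ are a surjective linear function of the game, and the diagonal blocks vanish. Since $\operatorname{tr}J=0$, either the spectrum is imaginary or some eigenvalue has positive real part.

Regularity excludes a single mixing player. If at least three players mix, then $\operatorname{tr}J^3$ is a nonzero polynomial in the blocks. It vanishes whenever the spectrum is imaginary, so that case is null.

If two players mix, then $PR$ has simple spectrum outside a null set. The map $(\omega,e,f)\mapsto(P,R)$ is a submersion onto the open set where this spectrum is simple and negative, since it has smooth local sections through every point. Rational dependence is a null condition on $\omega$. For $k\ge3$, the condition $\det A=0$ is null by Lemma C.2. ∎

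## Appendix D. Proof of Theorem 2

Fix a game as in Proposition C.3. The transition laws of $Z$ are equivalent to Lebesgue measure. So whether a tail event has positive probability does not depend on the starting time or state.

### D.1. Reduction to the support

**Lemma D.1.** *Let $x^*$ be quasi-strict and let $0\le\gamma<1$. The event $E_\gamma=\{t^\gamma|X(t)-x^*|\to0\}$ has positive probability if and only if it does in the game restricted to the support of $x^*$.*

*Proof.* Measure each player's scores relative to one action in the support. Write $Z=(Z^{\rm in},Z^{\rm out})$ for the coordinates inside and outside the support. The drift of $Z^{\rm in}$ is that of the restricted game plus an error $e(t,Z)$. This error is at most a constant times the total probability of the outside actions.

Let $\tilde Z$ be the process with $e$ truncated to norm at most $1/t$, and let $Z^\circ$ be the process with $e$ removed. Since $\int^\infty t^{-2}dt<\infty$, Girsanov's theorem makes their laws equivalent on the infinite horizon. The inside coordinates of $Z^\circ$ follow the restricted dynamics.

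On $E_\gamma$, the outside scores decrease linearly, so the outside probabilities are $O(e^{-ct^{1-p}})$. The truncation is then inactive from some time on. Starting the three processes at a sufficiently late time proves the forward implication.

Conversely, suppose that $E_\gamma$ has positive probability in the restricted game, and fix a small $\delta>0$. From a suitable time $t_0$ and state, the restricted process satisfies $E_\gamma$ and stays within $\delta$ of $x^*$, with positive probability. Start the outside scores of $Z^\circ$ at $-L$. This choice does not affect the inside coordinates.

While the outside probabilities are below $\delta$, quasi-strictness makes the outside drifts at most $-2c$. With probability tending to one as $L\to\infty$, their noise never exceeds $L/2+c(t-t_0)$. The outside probabilities are then at most $\exp(-t^{-p}(L/2+c(t-t_0)))$.

For large $L$, this bound keeps them below $\delta$ and keeps the truncation inactive forever. So, with positive probability, $Z^\circ$ satisfies $E_\gamma$ and never activates the truncation. The same holds for $\tilde Z$, which equals $Z$ on this event. ∎

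Part 1 of the theorem follows, because the restricted game at a pure equilibrium is trivial. From now on we work in the restricted game, so $x^*$ is fully mixed. Theorem 1 gives every assertion for $p\le1/2$, and we may assume that $p>1/2$.

### D.2. Equilibria that are not elliptic

Here $J$ has a nontrivial unstable subspace $E_+$. Let $E_-$ be the complementary invariant subspace.

Fix $t_0$ and the noise increments after $t_0$. Consider two solutions whose scaled scores stay in the closed $\delta$-ball about $u^*$ for all $t\ge t_0$. The difference $\Delta$ of their unscaled scores satisfies
$$\dot\Delta=\eta\,(J+O(\delta))\Delta,\qquad|\Delta|\le2\delta t^p.$$
In adapted norms and for small $\delta$, the cone $|\Delta_+|\ge|\Delta_-|$ is forward invariant. Nonzero vectors in it grow at least like $\exp(ct^{1-p})$, which violates the bound on $|\Delta|$.

The starting values of such solutions therefore meet each translate of $E_+$ at most once, so they form a null set. The variable $Z(t_0)$ has a density and is independent of the later noise. Taking a union over integers $t_0\ge2$ proves part 2. ∎

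### D.3. Elliptic equilibria of size two

The two payoff differences are $a_1(x_2-x_2^*)$ and $a_2(x_1-x_1^*)$, where $x_i$ is the probability of player $i$'s first action and $a_1a_2<0$. So the game is harmonic, with center $x^*$ and weights $1/|a_i|$.

By Theorem 1, $X\to x^*$, and hence $Z=O(t^p)$. Integrating (1) gives $\int_1^t(X-x^*)\,dr=O(t^p)$. Integration by parts then gives $\int_1^t(X-x^*)\,d\beta=O(t^{2p-1})$.

By convexity, $h(x^*)-h(X)\le-\langle\nabla h(x^*),X-x^*\rangle$. Substituting into (B.1), we obtain
$$H_{x^*}(X(t))=O(t^{p-1}+t^{1/2-p}\log t)\quad\text{almost surely.}$$
This proves part 3. ∎

### D.4. The amplitude equations

Let $x^*$ be elliptic of size $k\ge3$, and put $\varepsilon=\varepsilon(t)=pt^{p-1}$. Since $J$ is invertible, the equation $b(u)=\varepsilon u$ has a smooth branch of solutions $u_\varepsilon=u^*+O(\varepsilon)$. By (2), the process $w=U-u_{\varepsilon(t)}$ satisfies
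$$dw=\eta\,[b(u_\varepsilon+w)-b(u_\varepsilon)]\,dt-\frac pt\,w\,dt+O(t^{p-2})\,dt+\eta\,dM.$$

The matrix $Db(u_\varepsilon)$ still has zero diagonal blocks. For small $\varepsilon$, the product of its other two blocks still has simple negative eigenvalues. Its spectrum is therefore imaginary.

The construction of (C.2) divides by only finitely many nonzero combinations of frequencies. So it gives coordinates $\zeta=\Psi_\varepsilon(w)$ that are smooth in $\varepsilon$, vanish at $w=0$, and are uniformly bi-Lipschitz near $0$. They satisfy $D\Psi_\varepsilon(w)w=\zeta+O(|\zeta|^2)$. For small $\zeta$ and large $t$, Itô's formula gives
$$dI_j=\Big[\eta I_j\big((AI)_j+o(|\zeta|^2)\big)-\frac{2p}tI_j+O\big(|\zeta_j|\,\mathcal E+\eta^2\big)\Big]dt+\eta|\zeta_j|\,dN_j,\tag{D.1}$$
where
$$\mathcal E=\eta|\zeta|^K+|\zeta|^2/t+t^{p-2}.$$
The $N_j$ are tame martingales. The $o(\cdot)$ term is uniform as $\zeta\to0$ and $t\to\infty$.

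### D.5. Convergence for $p>2/3$

Choose $\gamma$ with $1-p<\gamma<\min\{2p-1,2-2p\}$, which is possible because $p>2/3$. Put $V=t^\gamma|\zeta|^2$. Start at a large time $t_0$ with $V<1/2$, and stop when $V$ reaches $1$.

Since $\gamma<2p$, the damping in (D.1) absorbs both the derivative of $t^\gamma$ and the term of order $|\zeta|^3/t$. The drift of $V$ is thus at most
$$C\big(t^{-p-\gamma}+t^{p-2+\gamma/2}+t^{\gamma-2p}\big).$$
Its quadratic variation grows at rate at most $Ct^{\gamma-2p}$. All these powers are integrable at infinity.

For large $t_0$, Doob's inequality shows that $V$ never reaches $1$ with probability at least $1/2$. On that event, $|X(t)-x^*|=O(t^{-\gamma/2})$. So $x^*$ is learnable. ∎

### D.6. No polynomial convergence for $1/2<p<2/3$

Suppose that $x^*$ is learnable. Then there are $\gamma,c_0>0$ such that, for all large $T$,
$$\mathbb P(\tau=2T)\ge c_0,\qquad\tau=2T\wedge\inf\{t\ge T:|w(t)|\ge t^{-\gamma}\}.$$
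Choose $K\ge4$ with $2K\gamma\ge1$. We derive incompatible bounds for
$$\mathcal Q_T=\mathbb E\int_T^\tau\eta|\zeta|^2\,dt.$$

**Step 1: the lower bound.** For $t\in[T,2T]$, the density bound of Lemma A.2 gives $\mathbb P(|w(t)|\le\delta T^{1/2-p})\le C\delta^{2n}$. Fix $\delta$ so that this is at most $c_0/2$. Then
$$\mathcal Q_T\ge c\,T^{2-3p}.\tag{D.2}$$

**Step 2: an increasing function.** Since $A$ is invertible, there is $\ell\in\mathbb R^n$ with $\ell^\top A=(1,\dots,1)$. Put
$$\bar I_j=I_j+T^{-2},\qquad\Phi=\sum_j\ell_j\log\bar I_j.$$
Before time $\tau$ we have $|\Phi|\le C\log T$. Apply Itô's formula to $\Phi$, using (D.1). The main term is
$$\eta\sum_j\ell_j\frac{I_j}{\bar I_j}(AI)_j=\eta|\zeta|^2+O\Big(\sum_j\frac{\eta^2}{\bar I_j}\Big),$$
because $1-I_j/\bar I_j=T^{-2}/\bar I_j$. The damping contributes $O(1/t)$. The terms of order $\eta^2$ and the Itô correction contribute $O(\sum_j\eta^2/\bar I_j)$. For the remaining term,
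$$\frac{|\zeta_j|\mathcal E}{\bar I_j}\le\frac{\eta^2}{\bar I_j}+\frac{\mathcal E^2}{\eta^2},\qquad\frac{\mathcal E^2}{\eta^2}\le C\big(|\zeta|^{2K}+t^{2p-2}|\zeta|^4+t^{4p-4}\big)\le\frac Ct+C\eta|\zeta|^4.$$
The last inequality uses $2K\gamma\ge1$ and $p<2/3$.

For large $T$, the drift of $\Phi$ is therefore at least $\frac12\eta|\zeta|^2-C/t-C\sum_j\eta^2/\bar I_j$. Dynkin's formula gives
$$\mathcal Q_T\le C\log T+C\sum_j\int_T^{2T}\eta^2\,\mathbb E\big[\bar I_j^{-1};\,|w|\le t^{-\gamma}\big]\,dt.\tag{D.3}$$

**Step 3: the entropy bound.** The logarithmic Hardy inequality states that, for $f\in H^1_0$ of the unit disc,
$$\int\frac{f^2}{|z|^2\log^2(e/|z|)}\le4\int|\nabla f|^2.$$
It implies that $\int f^2/(|z|^2+T^{-2})\le C\log^2T\int|\nabla f|^2$.

Take $f$ to be the square root of the density of $w(t)$, multiplied by a fixed cutoff that equals one near $0$ and has small support. Since $w$ is a translate of $\eta Z$, we have $\int|\nabla f|^2\le C(\eta^{-2}\mathcal I(t)+1)$.

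Pass to the coordinates $\zeta$, apply the inequality in $\zeta_j$, and integrate over the other variables. This gives
$$\eta^2\,\mathbb E\big[\bar I_j^{-1};\,|w|\le t^{-\gamma}\big]\le C\log^2T\,\big(\mathcal I(t)+\eta^2\big).$$
By Lemma A.3 and (D.3), $\mathcal Q_T\le C\log^3T$. This contradicts (D.2), since $p<2/3$. ∎

### D.7. Size three

It remains to show that, for $k=3$ and $p>1/2$, convergence almost surely implies convergence at a polynomial rate.

By Lemma C.1, $A_{21}=-2A_{11}$ and $A_{12}=-2A_{22}$. Since $\det A\ne0$, both diagonal entries are nonzero. Put $S=A_{11}I_1+A_{22}I_2$ and $D=A_{11}I_1-A_{22}I_2$. Along $\dot I_j=I_j(AI)_j$ we have $\dot D=DS$ and $\dot S=(3D^2-S^2)/2$. Hence
$$\frac d{dt}\big(D^2-\tfrac12S^2\big)=\tfrac12S(D^2+S^2),\qquad\frac d{dt}(DS)=\tfrac12D(3D^2+S^2).$$
If the diagonal entries have the same sign, then $S$ has constant sign and $|S|\asymp|\zeta|^2$. Otherwise, the same is true of $D$. So one of these two quadratic forms, taken with the right sign, is a function $L(I)$ with $\dot L\ge c|\zeta|^6$.

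Work on the event $\zeta\to0$. By Young's inequality, $|\zeta|^4/t\le\delta\eta|\zeta|^6+C_\delta t^{2p-3}$ for any $\delta>0$. So, for some $\gamma\in(0,p-1/2)$ and all late times, (D.1) gives
$$dL\ge\big(c\,\eta|\zeta|^6-Ct^{-1-\gamma}\big)dt+\eta\,dN,\qquad d|\zeta|^4=O\big(\eta|\zeta|^6+t^{-1-\gamma}\big)dt+\eta\,dN'.$$
After cutting off the functions away from $0$, we may take $N$ and $N'$ to be tame. Their tails $\int_t^\infty\eta\,dN$ and $\int_t^\infty\eta\,dN'$ are then almost surely $O(t^{-\gamma})$. Integrating the first inequality to infinity gives
$$\int_t^\infty\eta|\zeta|^6\le C|\zeta(t)|^4+O(t^{-\gamma}).$$

In particular, this integral is finite. So every late interval $[T/2,T]$ contains a time at which $|\zeta|^6=O(T^{p-1})$. Applying the last display at that time shows that $\int_T^\infty\eta|\zeta|^6$ decays polynomially. Integrating the equation for $|\zeta|^4$ from $T$ to infinity shows that $|\zeta(T)|$ does too.

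Together with Section D.6, this completes the proof of Theorem 2. ∎

## Appendix E. Proof of Theorem 3

**Part 1.** The function $H_q\circ Q$ is strictly convex and coercive on $\mathcal Z$, so its level sets are compact and null. Hence $[0,\infty)$ is covered by countably many open intervals whose preimages have volume at most $V_0$. Apply Proposition B.1 to each preimage.

**Part 2.** The bound follows from (B.2), and it keeps $X(t)$ in a compact set of fully mixed profiles. The convergence statements then follow from Theorem 1.

**Part 3.** For a player with two actions, let $x_j$ be the probability of the first action, and use scalar payoff and score differences.

**Step 1: a stable cycle.** Consider Jordan's three-player game [11], with payoff differences $g_j(x)=-2\mu(2x_{j-1}-1)$ for $j\in\mathbb Z/3$. Put $\hat g=g\circ Q$ and consider
$$\dot w=\hat g(w)-w,\qquad\text{that is,}\qquad\dot w_j=-w_j-2\mu\tanh(w_{j-1}/2).\tag{E.1}$$
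The eigenvalues at the origin are $-1-\mu$ and $-1+\mu/2\pm\mathrm i\mu\sqrt3/2$, and there are no quadratic terms. With $\varpi=e^{2\pi\mathrm i/3}$ and $w_j=z\varpi^j+\bar z\varpi^{-j}$, the center equation to third order is
$$\dot z=-z-\mu\varpi^{-1}z\,(1-|z|^2/4).$$
Its cubic coefficient has real part $-\mu/8<0$, so the Hopf bifurcation at $\mu=2$ is supercritical. Fix $\mu$ slightly above $2$, so that (E.1) has an asymptotically stable periodic orbit $\mathcal C$.

Let $F_0$ be the Bregman energy of these three players relative to $(q_1,q_2,q_3)$, written as a function of their scores. Changing $(q_1,q_2,q_3)$ changes $F_0$ by an affine function whose linear part can point in any direction. We can therefore choose $q_j\in(0,1)$ so that $F_0$ is not constant on $\mathcal C$.

**Step 2: the harmonic game.** Add players $4$ and $5$, with $q_4=1/2$ and $q_5=1/(1+e)$. Put $\xi_j=x_j-q_j$ and $S=\sum_{j\le3}g_j\xi_j$. For small $\kappa>0$, define the payoff differences
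$$v_j=\xi_4g_j\quad(j\le3),\qquad v_4=\xi_5-\kappa S,\qquad v_5=-\xi_4.$$
Each is multi-affine in the opponents' strategies, so they define a finite game. Since $\kappa\sum_{j\le3}v_j\xi_j+v_4\xi_4+v_5\xi_5=0$, this game is harmonic, with weights $(\kappa,\kappa,\kappa,1,1)$ and center $q$. Comparing coefficients shows that it has no other center.

**Step 3: the slow variables.** Let $\varphi$ be the flow of $\hat g$. Put $\vartheta=U_5+1$ and $\varrho^2=U_4^2+\vartheta^2$, and define
$$w=\varphi_\vartheta(U_1,U_2,U_3),\qquad E=H_q(X)-\kappa F_0(w).$$
The field $b$ moves $(U_1,U_2,U_3)$ along $\hat g$ at speed $\xi_4$, and it moves $\vartheta$ at speed $-\xi_4$. So it conserves $w$. It also conserves $H_q$, and hence $E$.

Work in the compact region where $w$ lies in a fixed neighborhood of $\mathcal C$ and $\varrho\le1$. The constants below do not depend on $\kappa$, $\eta$ or $\sigma$. The energy of players $4$ and $5$ is comparable to $\varrho^2$, and $E$ differs from it by $O(\kappa\varrho)$. Thus
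$$c\varrho^2-C\kappa^2\le E\le C\varrho^2+C\kappa^2.\tag{E.2}$$
Using $U_5=\vartheta-1$ and $\nabla F_0\cdot\hat g=S$, we find the derivatives along the damping field $-U$:
$$-Dw\cdot U=\hat g(w)-w+O(\varrho),$$
$$-\nabla E\cdot U=-U_4\xi_4-\vartheta\xi_5+v_4+O(\kappa\varrho)\le-cE+C\kappa^2+v_4.$$
In the time variable $s=\log\beta(t)$, equation (2) and Itô's formula now give
$$dw=\big(\hat g(w)-w+O(\varrho)\big)ds+dR_1,\qquad dE\le(-cE+C\kappa^2)\,ds+dR_2.\tag{E.3}$$
The errors $dR_1$ and $dR_2$ consist of terms $\eta\,dN$ with $N$ tame, terms $O(\eta^2)\,dt$, and the term
$$v_4\,ds=\beta'(t)\,(dU_4+U_4\,ds-\eta\,dM_4).$$

**Step 4: control of the errors.** Start at a large time $t_0$, and stop on leaving the region. We claim that, with probability at least $1/2$, all error increments over $s$-intervals of length at most one are bounded by $\kappa^2$.

For the martingale terms, write $\eta\,dN=d(\eta N)+\eta N\,ds$ and apply Lemma A.1. The integrals of $\eta^2\,dt$ over such intervals are at most $e^2\sup_{t\ge t_0}t\eta(t)^2$, which tends to zero. The integrals of $v_4\,ds$ are $O(\beta'(t_0))$, by integration by parts and the monotonicity of $\beta'$. This proves the claim.

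Start with $\varrho<\kappa$ and with $w$ within $\kappa$ of $\mathcal C$. These conditions define an open set of states, which is reached at time $t_0$ with positive probability. On the event of the claim, (E.2) and (E.3) give $|E|\le C\kappa^2$ and $\varrho\le C\kappa$ until the process leaves the region. So $w$ solves (E.1) with an error of $O(\kappa)$ per unit of $s$.

For small $\kappa$, the asymptotic stability of $\mathcal C$ keeps the process in the region forever, and $w$ keeps following $\mathcal C$ closely over full periods. Hence
$$\limsup F_0(w)-\liminf F_0(w)\ge c_1,$$
with $c_1>0$ independent of $\kappa$. Since $H_q(X)=E+\kappa F_0(w)$, the energy oscillates by at least $c_1\kappa-C\kappa^2>0$. The choice of $\kappa$ depends on neither $\eta$ nor $\sigma$, which completes the proof. ∎
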